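# What Node-Specific Diffusion LMS Reveals about Local Parameters: Sharp Fisher Information Limits for Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In diffusion LMS for node-specific parameter estimation, a node broadcasts its estimates of the global and common parameters, but never those of its local parameters. We study how much the other nodes can nevertheless learn about the latter, assuming independent Gaussian regression rows and white Gaussian noise of variance $\sigma^2$. If the regressors are private, the Fisher information in the entire infinite sequence of messages is at most $2G/(\mu\sigma^2)$ plus a term independent of the step size $\mu$. Here $G$ is a matrix geometric mean determined by the regressor covariance. This bound needs no added noise and holds for every step size, topology and behavior of the other nodes. Its factor 2 cannot be lowered. If the mean-square error is $O(\mu)$, then $\mu\sigma^2$ times the information has an exact limit as $\mu\to0$. The limit is $G-I$ for a parameter learned from a known initial guess, and $(G-G^{-1})/2$ for a change at a known time in steady state. Linear filters attain both limits. With public regressors, the information grows linearly in time unless the node takes more measurements per iteration than it shares parameters, in which case we find its finite small-step limit.

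## I. Introduction

Diffusion strategies were first designed for networks whose nodes all estimate one vector [1], [2]. Plata-Chaves, Bogdanović and Berberidis [3] extended them to Node-Specific Parameter Estimation (NSPE), where global, common and local parameters coexist. In their D-NSPE algorithms, each node updates all of its parameters with one Least Mean Squares (LMS) filter and transmits only the global and common parts. The same division appears in coupled diffusion [4] and in partially personalized federated learning [5], where non-transmission is sometimes taken as a privacy guarantee [6].

However, the transmitted and the local updates are driven by the same error signal, and the neighbors receive a new message at every iteration for as long as the network runs. It is therefore natural to ask whether they eventually learn the local parameters and, if not, how close they can get.

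Several lines of work address related questions. In [7], the nodes of a linearly constrained multitask LMS network add noise to their messages, and privacy is measured against an estimator that uses a single message. In [8], Cramér–Rao bounds for public and private parameters guide the sanitization of observations sent to a fusion center. Whole trajectories are treated in [9], [10] for linear systems with additive noise, and in [11] through mutual information in decentralized learning. Finally, privacy amplification by iteration [12] leads to bounds that do not grow with time [13], [14]. Those bounds rely on injected noise and on hiding the intermediate iterates.

None of these results applies to D-NSPE, where no noise is injected, part of every iterate is released, the gradient noise depends on the state, and the observer can steer the node through the combination step. To our knowledge, it was not known whether the leakage is even finite. For Gaussian data and private regressors, we prove that it is, with a bound whose leading constant is optimal. We then compute the exact small-step leakage of a converged network, and the leakage when the regressors are public. Our main tool compensates a change of parameter by gradually shifting hidden random variables. This idea comes from Bismut's integration by parts [15] and also underlies [12]. The new step is to shift the hidden *regressors* along the error signal, with a normalization that removes the rest of the network from the calculation.

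Section II states the problem, and Section III derives a representation of the score of the messages. Section IV contains the four theorems, each stated after its proof. Section V gives an example, and Section VI concludes.

All quantities are real. We write $\|x\|_A^2=x^TAx$, use $\preceq$ for the positive semidefinite order, and denote indicators by $1\{\cdot\}$. For random variables, $O(\cdot)$ and $o(\cdot)$ refer to the $L^2$ norm as $\mu\to0$. The positive constants $c,C$ depend neither on $\mu$ nor on time.

## II. Problem statement

### A. The node and its observer

Fix one node of the network in [3] and drop its index. Stack its global and common parameters in $w^o\in\mathbb R^p$. At time $i\ge1$ it collects $L$ measurements

$$d_i=X_iw^o+Z_i\xi_i^o+v_i,\qquad \xi_i^o=\xi^\star+\zeta\,1\{i>\tau\}\in\mathbb R^m. \tag{1}$$

The quantity to be protected is $\zeta$. If $\tau=0$, it is the local parameter itself, up to a known shift. If $\tau>0$, it is a change in that parameter, such as a local interferer switching on.

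In both the Adapt-then-Combine and the Combine-then-Adapt versions of D-NSPE, the node computes

$$e_i=d_i-X_i\phi_{i-1}-Z_i\xi_{i-1},\qquad \psi_i=\phi_{i-1}+\mu X_i^Te_i,\qquad \xi_i=\xi_{i-1}+\mu Z_i^Te_i, \tag{2}$$

and broadcasts $\psi_i$. We model the combination step by

$$\phi_i=\Phi_i(\omega,\psi_1,\dots,\psi_i),\qquad i\ge0, \tag{3}$$

where the $\Phi_i$ are arbitrary measurable maps that do not depend on $\zeta$. The variable $\omega$ contains the data and random choices of all other nodes, and all initial guesses except $\xi_0$. Thus (3) covers any topology, fixed or adaptive weights, and neighbors that send false messages.

The observer knows $w^o$, $\xi^\star$, $\tau$, $\mu$ and the data statistics. It sees the transcript $\mathcal T_n=(\omega,\psi_1,\dots,\psi_n)$, or equivalently $\omega$ and the vectors $g_i=X_i^Te_i$, $i\le n$.

### B. Data assumptions

The following assumptions hold throughout.

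- **A1)** The rows of $U_i=[X_i\ Z_i]$ are $\mathcal N(0,\Psi)$ with $\Psi\succ0$, independently over rows and time.
- **A2)** The $v_i$ are independent $\mathcal N(0,\sigma^2I_L)$ vectors with $\sigma>0$, independent of the regressors.
- **A3)** The pair $(\omega,\xi_0)$ is independent of $\{U_i,v_i\}$, and its law does not depend on $\zeta$.

Assumption A1 is the matrix normal model of [3] with uncorrelated rows. Unlike [3], we allow $X_i$ and $Z_i$ to be correlated. Partition $\Psi$ accordingly and define

$$R=\Psi_{zz},\qquad K=\Psi_{zx}\Psi_{xx}^{-1},\qquad M=K\Psi_{xx}K^T,\qquad S=R-M\succ0.$$

The matrix $Y_i=Z_i-X_iK^T$ is independent of $X_i$ and has $\mathcal N(0,S)$ rows. All our results involve the geometric mean [16] of $R$ and $S^{-1}$,

$$G=S^{-1/2}\big(S^{1/2}RS^{1/2}\big)^{1/2}S^{-1/2},\qquad GSG=R. \tag{4}$$

Since $R\succeq S$ and the square root is operator monotone, $G\succeq I$. Equality holds exactly when $X_i$ and $Z_i$ are independent.

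### C. Measure of leakage

The complete data $(\omega,\xi_0,\{U_i,d_i\}_{i\le n})$ form a Gaussian regression model for $\zeta$, with score

$$\ell_n=\sigma^{-2}\sum_{\tau<i\le n}Z_i^Tv_i.$$

If a model is differentiable in quadratic mean, then so is the model induced by any statistic, and its score is the conditional expectation of the original score [17]. Hence the Fisher information $F_n$ of the transcript satisfies

$$\delta^TF_n\delta=E\big\{(E\{\delta^T\ell_n\mid\mathcal T_n\})^2\big\},\qquad\delta\in\mathbb R^m. \tag{5}$$

It is nondecreasing in $n$, and we denote its limit by $F_\infty$. For comparison, the complete data carry the information $(n-\tau)LR/\sigma^2$.

## III. A representation of the score

Let $E_i$ denote expectation given $(\omega,\xi_0)$ and the data before time $i$. We call a quantity with index $i$ *predictable* if it is a function of these variables. The errors

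$$a_i=w^o-\phi_{i-1},\qquad\theta_i=\xi_i^o-\xi_{i-1},\qquad q_i=\mathrm{col}\{a_i,\theta_i\}$$

are predictable, and

$$e_i=X_ia_i+Z_i\theta_i+v_i,\qquad\theta_{i+1}=\theta_i-\mu Z_i^Te_i+\zeta\,1\{i=\tau\}. \tag{6}$$

Given the past, $e_i$ is $\mathcal N(0,s_i^2I_L)$, where

$$s_i^2=\sigma^2+\|q_i\|_\Psi^2\ge\sigma^2+\|\theta_i\|_S^2.$$

Consequently, whatever the other nodes do, $\chi_i=\|e_i\|^2/s_i^2$ is independent of the past and chi-squared with $L$ degrees of freedom.

Fix $\delta$, a matrix $\Gamma$ and deterministic vectors $f_i$. Define the predictable sequences

$$\Delta_i=\delta\,1\{i>\tau\}-\mu\sum_{j<i}\chi_j\gamma_j,\qquad\gamma_i=\Gamma\Delta_i+f_i, \tag{7}$$

which have finite moments of all orders, and put

$$W_i=\frac{v_i^TZ_i\Delta_i}{\sigma^2}+\frac{e_i^Tb_i}{s_i^2},\qquad b_i=\frac{v_i\theta_i^T\gamma_i}{\sigma^2}-Y_iS^{-1}\gamma_i. \tag{8}$$

We first bound $W_i$. Its first term has conditional mean zero and conditional variance $L\|\Delta_i\|_R^2/\sigma^2$. Given the past, $e_i$ and $b_i$ are jointly Gaussian with cross-covariance $(\theta_i^T\gamma_i-\theta_i^TSS^{-1}\gamma_i)I_L=0$, so they are independent. The second term therefore has conditional mean zero and conditional variance

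$$\frac L{s_i^2}\left(\frac{(\theta_i^T\gamma_i)^2}{\sigma^2}+\|\gamma_i\|_{S^{-1}}^2\right)\le\frac L{s_i^2}\,\frac{\|\theta_i\|_S^2+\sigma^2}{\sigma^2}\,\|\gamma_i\|_{S^{-1}}^2\le\frac L{\sigma^2}\|\gamma_i\|_{S^{-1}}^2.$$

It follows that

$$E_iW_i=0,\qquad E_iW_i^2\le\frac{2L}{\sigma^2}\left(\|\Delta_i\|_R^2+\|\gamma_i\|_{S^{-1}}^2\right). \tag{9}$$

This calculation is valid for any predictable pair $(\Delta_i,\gamma_i)$ in (8).

Next, condition on $\mathcal H=(\omega,\xi_0,\{X_i,e_i\}_{i\le n})$, which determines $\mathcal T_n$ and $a_1,\dots,a_n$. The conditional density of $Y=(Y_1,\dots,Y_n)$ is proportional to

$$\pi(Y)=\exp\Big(-\frac12\sum_{i\le n}\mathrm{Tr}(Y_iS^{-1}Y_i^T)-\frac1{2\sigma^2}\sum_{i\le n}\|v_i\|^2\Big).$$

Here $v_i=e_i-X_ia_i-Z_i\theta_i$ and $\theta_i=\xi_i^o-\xi_0-\mu\sum_{j<i}Z_j^Te_j$ are polynomials in $Y$.

Let $\partial$ be differentiation along the vector field whose $i$-th component is $H_i=e_i\gamma_i^T/s_i^2$. For fixed $\mathcal H$, this component is bounded, because $s_j\ge\sigma$, and it depends only on $Y_1,\dots,Y_{i-1}$. Moreover, $\pi$ and its gradient are bounded by a polynomial times a Gaussian. Integrating the $i$-th term of $\partial\pi$ first over $Y_i$ thus gives zero, so $E\{\partial\log\pi\mid\mathcal H\}=0$. On the other hand,

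$$\partial\theta_i=-\mu\sum_{j<i}\chi_j\gamma_j=\Delta_i-\delta\,1\{i>\tau\},\qquad\partial v_i=-H_i\theta_i-Z_i\,\partial\theta_i,$$

and substitution gives $\partial\log\pi=\sum_{i\le n}W_i-\delta^T\ell_n$. Conditioning further on $\mathcal T_n$ and using the orthogonality of martingale differences proves the following.

**Lemma 1.** *Under A1–A3, for every choice of $\Gamma$ and $\{f_i\}$ in (7),*

$$E\{\delta^T\ell_n\mid\mathcal T_n\}=E\Big\{\sum_{i\le n}W_i\,\Big|\,\mathcal T_n\Big\},\qquad\text{and hence}\qquad\delta^TF_n\delta\le\sum_{i\le n}EW_i^2. \tag{10}$$

## IV. Leakage analysis

We begin with a bound for arbitrary networks and show that its constant is optimal. We then turn to converged networks and to public regressors.

### A. Arbitrary networks

Let $\kappa=\mu(L+2)$ and $V=G+\kappa R$. In (7), choose $f_i=0$ and $\Gamma=(S^{-1}+\kappa V)^{-1}V$. Then $\Delta_i=\gamma_i=0$ for $i\le\tau$, and $\Delta_{\tau+1}=\delta$. By (4), $GR^{-1}G=S^{-1}$, so

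$$VR^{-1}V=S^{-1}+2\kappa G+\kappa^2R\succeq S^{-1}+\kappa V.$$

Inverting this inequality gives $V\Gamma\succeq R$. Recall that $E\chi_i=L$, $E\chi_i^2=L(L+2)$ and $V\Delta_i=(S^{-1}+\kappa V)\gamma_i$. For $i>\tau$ we obtain

$$\begin{aligned}\|\Delta_i\|_V^2-E_i\|\Delta_{i+1}\|_V^2&=\mu L\left(2\gamma_i^TV\Delta_i-\kappa\|\gamma_i\|_V^2\right)\\&=\mu L\left(\Delta_i^TV\Gamma\Delta_i+\|\gamma_i\|_{S^{-1}}^2\right)\ \ge\ \frac{\mu\sigma^2}2E_iW_i^2,\end{aligned}$$

where the last step uses (9). Taking expectations, summing over $i$ and applying (10) proves our first theorem.

**Theorem 1.** *Under A1–A3, for every $\mu>0$, every $\zeta$ and $\tau$, every initialization and every rule (3),*

$$F_\infty\preceq\bar F:=\frac2{\mu\sigma^2}\,G+\frac{2(L+2)}{\sigma^2}\,R. \tag{11}$$

No stability assumption is needed.

*Remark 1:* Let $\zeta$ have a smooth, compactly supported prior density with finite Fisher information $F_{\rm pr}$. The van Trees inequality [18] states that every estimator based on $\mathcal T_n$, biased or not, has error correlation matrix at least $(F_{\rm pr}+EF_n)^{-1}$. Hence, uniformly in $n$,

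$$E(\hat\zeta-\zeta)(\hat\zeta-\zeta)^T\succeq(F_{\rm pr}+\bar F)^{-1}=\tfrac12\mu\sigma^2G^{-1}+O(\mu^2).$$

The steady-state error covariance of an LMS filter is $\frac12\mu\sigma^2I+O(\mu^2)$ [19]. Under the independence of $X_i$ and $Z_i$ assumed in [3], we have $G=I$. To first order, all the other nodes together can then never estimate the local parameter more accurately than one steady-state LMS iterate does.

### B. Optimality of the constant

One might expect little leakage when $X_i$ and $Z_i$ are independent, since $E_ig_i$ then does not involve $\theta_i$. Yet the *energy* of the messages does involve it, and the energy conservation relation of LMS [19] turns this into an attack.

Take $L=m=\sigma=1$, $\Psi=I$ and $\tau=0$. Let $\phi_i\equiv w^o$, which describes an ideal network that supplies the exact shared parameters. Let the initial error be a constant $\theta_1=\alpha>1$. Writing $z_i$ for the scalar $Z_i$, we have $e_i=z_i\theta_i+v_i$ and

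$$\theta_{i+1}^2=\theta_i^2-2\mu e_i(e_i-v_i)+\mu^2z_i^2e_i^2. \tag{12}$$

With $\beta=1-2\mu+3\mu^2$, this gives

$$E_i\theta_{i+1}^2=\beta\theta_i^2+\mu^2,\qquad\big|E_i\theta_{i+1}^4-(1-4\mu)\theta_i^4\big|\le C\mu^2(1+\theta_i^4).$$

Put $n=\lceil\mu^{-1}\log\alpha\rceil$. For fixed $\alpha$, uniformly in $i\le n+1$,

$$E\theta_i^2=\alpha^2e^{-2\mu i}+o(1),\qquad E\theta_i^4=\alpha^4e^{-4\mu i}+o(1). \tag{13}$$

The observer knows $\|g_i\|^2/p=r_ie_i^2$. Here $r_i=\|X_i\|^2/p$ is independent of all the $z_j,v_j$, with mean $1$ and variance $2/p$. Consider the statistic

$$T=(1-\beta)\sum_{i\le n}(r_ie_i^2-1)=\alpha^2-\theta_{n+1}^2+n\mu^2+\sum_{i\le n}D_i,$$

where $D_i=\theta_{i+1}^2-\theta_i^2+(1-\beta)(r_ie_i^2-1)-\mu^2$ satisfies $E_iD_i=0$. With $n$ held fixed in the differentiation,

$$\frac{d\,ET}{d\alpha}=2\alpha(1-\beta^n)\longrightarrow2\alpha(1-\alpha^{-2})\qquad(\mu\to0).$$

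By (12), $D_i=2\mu[v_ie_i-1+(r_i-1)e_i^2]+\mu^2[z_i^2e_i^2-3r_ie_i^2+2]$. The first bracket has conditional variance $\theta_i^2+2+6(1+\theta_i^2)^2/p$. Hence (13) yields

$$\lim_{p\to\infty}\lim_{\mu\to0}\frac1\mu\sum_{i\le n}ED_i^2=4\int_0^{\log\alpha}(\alpha^2e^{-2t}+2)\,dt\le2\alpha^2+8\log\alpha.$$

Similarly, the conditional variance of $\theta_{i+1}^2$ is $4\mu^2(2\theta_i^4+\theta_i^2)$, up to an error of at most $C\mu^3(1+\theta_i^4)$. Its mean enters $\mathrm{Var}(\theta_{n+1}^2)$ with weight $\beta^{2(n-i)}$, so

$$\lim_{\mu\to0}\frac{\mathrm{Var}(\theta_{n+1}^2)}\mu=4\int_0^{\log\alpha}\frac{e^{4t}}{\alpha^4}\left(2\alpha^4e^{-4t}+\alpha^2e^{-2t}\right)dt\le8\log\alpha+2.$$

Since $T$ is a polynomial in Gaussian data, the Cramér–Rao inequality $F_n\ge(d\,ET/d\alpha)^2/\mathrm{Var}(T)$ applies. It gives

$$\liminf_{p\to\infty}\,\liminf_{\mu\to0}\,\mu F_\infty\ge\frac{4\alpha^2(1-\alpha^{-2})^2}{\left(\sqrt{2\alpha^2+8\log\alpha}+\sqrt{8\log\alpha+2}\right)^2}.$$

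The right-hand side tends to $2$ as $\alpha\to\infty$, which proves the following.

**Theorem 2.** *Assume A1–A3 with $L=m=\sigma=1$, $\Psi=I$, $\tau=0$ and $\phi_i\equiv w^o$, so that $G=1$. For every $\varepsilon>0$ there are a dimension $p$ and a deterministic initial error for which $\liminf_{\mu\to0}\mu F_\infty\ge2-\varepsilon$. Hence the factor $2$ multiplying $G$ in (11) cannot be replaced by a smaller universal constant.*

This attack recovers the magnitude of the initial error. Its sign stays hidden, by the symmetry $Z_i\mapsto-Z_i$.

### C. Converged networks

We now fix $\Psi$, $L$ and $\sigma$ and let $\mu\to0$. Everything else may depend on $\mu$. Suppose that, at the value of $\zeta$ under consideration, there is an $n_0\le\tau$ such that

$$E\|q_i\|^2\le C\mu\qquad\text{for all }i>n_0. \tag{14}$$

We treat two cases together.

- **(a) Known initial guess.** Here $n_0=\tau=0$ and $\xi_0$ is deterministic. Put $J=G-I$, $\vartheta=\theta_1$ and $\Delta_+=\delta$.
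- **(b) Change in steady state.** Here $\mu(\tau-n_0)\to\infty$, and $\xi_0$ may be random and secret. Put $J=\frac12(G-G^{-1})$, $\vartheta=\zeta$ and $\Delta_\pm=\frac12(G^{-1}\pm I)\delta$.

*Remark 2:* Suppose that all nodes have data as in A1–A2, use the step size $\mu$, and combine with doubly stochastic matrices. Combination then does not increase the total squared error, and adaptation maps its mean $x$ to at most $(1-c\mu)x+C\mu^2$. So (14) holds in case (a) if the initial errors are $O(\sqrt\mu)$. In case (b) it holds from any fixed start, with $n_0=O(\mu^{-1}\log\mu^{-1})$, if $\zeta=O(\sqrt\mu)$.

Let $h=\mu L$, and take any horizon $n$ with $\mu(n-\tau)\to\infty$. For $i>n_0$ define

$$\bar\Delta_i=(I\mp hSG)^{i-\tau-1}\Delta_\pm,\qquad\bar\gamma_i=\pm SG\bar\Delta_i,\qquad\lambda_i=(\pm G-I)\bar\Delta_i, \tag{15}$$

with upper signs for $i>\tau$ and lower signs for $i\le\tau$. Set all three to zero for $i\le n_0$. This choice is suggested by the classical duality between Kalman smoothing and linear-quadratic control.

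The matrix $SG$ is similar to a positive definite matrix, so $\|\bar\Delta_i\|\le Ce^{-c\mu|i-\tau|}$. In particular, $\sum_i\|\bar\Delta_i\|$ and $\sum_i\|\bar\Delta_i\|^2$ are $O(1/\mu)$. In case (b), $\Delta_+-\Delta_-=\delta$ and $(G-I)\Delta_+=(-G-I)\Delta_-$. Together with (4), this gives, for all $i>n_0$ and in both cases,

$$\begin{aligned}\bar\Delta_{i+1}&=\bar\Delta_i-h\bar\gamma_i+\delta\,1\{i=\tau\},&\bar\gamma_i&=S(\lambda_i+\bar\Delta_i),\\\lambda_{i+1}&=\lambda_i+h(S\lambda_i-M\bar\Delta_i),&\lambda_{\tau+1}&=J\delta.\end{aligned} \tag{16}$$

Sums below run over $n_0<i\le n$. We shall compare both the score and an observable statistic with

$$\Xi=\mu\sum_iv_i^T\left(X_iK^T\bar\Delta_i-Y_i\lambda_i\right).$$

*Step 1: the variance of $\Xi$.* By (16),

$$\lambda_i^T\bar\Delta_i-\lambda_{i+1}^T\bar\Delta_{i+1}+\delta^TJ\delta\,1\{i=\tau\}=h\left(\|\bar\Delta_i\|_M^2+\|\lambda_i\|_S^2\right)+O(\mu^2\|\bar\Delta_i\|^2).$$

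On summing, the terminal boundary term tends to zero. The initial one equals $\delta^TJ\delta$ in case (a) and tends to zero in case (b). Therefore

$$E\,\Xi^2=\mu\sigma^2h\sum_i\left(\|\bar\Delta_i\|_M^2+\|\lambda_i\|_S^2\right)=\mu\sigma^2\left(\delta^TJ\delta+o(1)\right). \tag{17}$$

*Step 2: the score.* In (7), take $\Gamma=I$ and $f_i=\bar\gamma_i-\bar\Delta_i$. Then $W_i=0$ for $i\le n_0$. The deviation $\epsilon_i=\Delta_i-\bar\Delta_i=\gamma_i-\bar\gamma_i$ satisfies $\epsilon_{n_0+1}=o(1)$ and

$$\epsilon_{i+1}=(1-h)\epsilon_i-\mu(\chi_i-L)(\epsilon_i+\bar\gamma_i).$$

For small $\mu$, it follows that $E\|\epsilon_{i+1}\|^2\le(1-h)E\|\epsilon_i\|^2+C\mu^2\|\bar\Delta_i\|^2$, so $\sum_iE\|\epsilon_i\|^2=o(1/\mu)$. Let $\bar W_i$ be (8) evaluated at $(\bar\Delta_i,\bar\gamma_i)$. By linearity and (9), $\sum_i(W_i-\bar W_i)=o(\mu^{-1/2})$. Moreover,

$$\bar W_i-\frac{v_i^T(X_iK^T\bar\Delta_i-Y_i\lambda_i)}{\sigma^2}=\frac{e_i^Tv_i\,\theta_i^T\bar\gamma_i}{s_i^2\sigma^2}-\Big(\frac{e_i}{s_i^2}-\frac{v_i}{\sigma^2}\Big)^TY_iS^{-1}\bar\gamma_i.$$

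The left-hand side is a martingale difference. The vector in parentheses on the right is conditionally Gaussian, with mean squared norm $L(\sigma^{-2}-s_i^{-2})\le C\|q_i\|^2$. Thus the right-hand side has conditional second moment at most $C\|q_i\|^2\|\bar\Delta_i\|^2$. By (14), its sum over $i$ is $O(1)$. We conclude that

$$\mu\sigma^2\sum_iW_i=\Xi+o(\sqrt\mu). \tag{18}$$

*Step 3: a linear attack.* The observer can compute $T=\sum_iT_i$, where

$$T_i=\mu(\bar\Delta_i+\lambda_i)^TKg_i-h\bar\Delta_i^T\Psi_{zx}a_i. \tag{19}$$

Introduce the martingale differences

$$\nu_i=Kg_i-L(\Psi_{zx}a_i+M\theta_i),\qquad\nu_i'=Y_i^Te_i-LS\theta_i.$$

From (6), (16) and $Z_i^Te_i=Kg_i+Y_i^Te_i$, we obtain

$$T_i+\lambda_{i+1}^T\theta_{i+1}-\lambda_i^T\theta_i=\mu\left(\bar\Delta_i^T\nu_i-\lambda_i^T\nu_i'\right)-\mu(\lambda_{i+1}-\lambda_i)^TZ_i^Te_i+\delta^TJ\zeta\,1\{i=\tau\}.$$

The martingale differences $\nu_i-KX_i^Tv_i$ and $\nu_i'-Y_i^Tv_i$ have second moments at most $CE\|q_i\|^2\le C\mu$. Hence the first term on the right sums to $\Xi+O(\mu)$. The second is $O(\mu^2\|\bar\Delta_i\|)$ and sums to $O(\mu)$.

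By (14), the boundary term $\lambda_{n+1}^T\theta_{n+1}$ is $o(\sqrt\mu)$. The boundary term $\lambda_{n_0+1}^T\theta_{n_0+1}$ equals $\delta^TJ\theta_1$ in case (a) and is $o(\sqrt\mu)$ in case (b). In both cases,

$$T=\delta^TJ\vartheta+\Xi+o(\sqrt\mu). \tag{20}$$

Since $\vartheta$ is deterministic, (20) implies $E\{\Xi\mid\mathcal T_n\}=\Xi+o(\sqrt\mu)$. By (10) and (18),

$$\mu\sigma^2E\{\delta^T\ell_n\mid\mathcal T_n\}=\Xi+o(\sqrt\mu).$$

Now (5) and (17) give $\mu\sigma^2\delta^TF_n\delta\to\delta^TJ\delta$. By Theorem 1, we may take $n$ so large that $\|F_\infty-F_n\|\le1$. This proves the next theorem.

**Theorem 3.** *Assume A1–A3 and (14), with $\Psi$, $L$ and $\sigma$ fixed. Then*

$$\lim_{\mu\to0}\mu\sigma^2F_\infty=\begin{cases}G-I&\text{in case (a)},\\[2pt]\frac12(G-G^{-1})&\text{in case (b)}.\end{cases} \tag{21}$$

*Write the statistic defined by (19) as $T=\delta^Tt$. If the limit $J$ is invertible, then $J^{-1}t$ estimates $\vartheta$ with error correlation matrix $\mu\sigma^2J^{-1}+o(\mu)$, and so attains this information.*

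The limits depend neither on the topology nor on the combination weights. In case (b), the attack uses neither $\xi_0$ nor $\xi^\star$. Thus a secret initial guess does not protect later changes of the local parameter.

### D. Public regressors

Suppose finally that the observer sees $\mathcal T_n^+=(\mathcal T_n,U_1,\dots,U_n)$, with Fisher information $F_n^+$. Let $\tau=0$ and let $\xi_0$ be deterministic.

If $L\le p$, then $X_i^T$ is almost surely injective, so $g_i$ determines $e_i$. By (2), the observer then recovers every $\xi_i$ and $d_i$, and therefore holds the complete data.

Let $L>p$. Denote by $P_i$ the orthogonal projector onto the range of $X_i$, and put

$$Q_i=I-P_i,\qquad M_i=Z_i^TP_iZ_i,\qquad S_i=Z_i^TQ_iZ_i=Y_i^TQ_iY_i.$$

Then $\bar S=ES_i=(L-p)S$ and $\bar M=EM_i=LR-\bar S$. Set $G_+=\sqrt{L/(L-p)}\,G$ and $J=G_+-I$. Since $G_+\bar SG_+=LR$,

$$\bar M=G_+\bar SJ+J\bar S. \tag{22}$$

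Define

$$\eta_1=0,\qquad\eta_{i+1}=\eta_i-\mu Z_i^TQ_i(Z_i\eta_i+v_i),\qquad y_i=P_i(Z_i\eta_i+v_i).$$

Given the regressors, knowing $g_i$ is equivalent to knowing

$$P_ie_i=y_i+X_ia_i+P_iZ_i(\theta_i-\eta_i).$$

Because $Q_iX_i=0$, we also have $\theta_{i+1}-\eta_{i+1}=(I-\mu S_i)(\theta_i-\eta_i)-\mu Z_i^TP_ie_i$. By induction, conditioning on $\mathcal T_n^+$ is the same as conditioning on $(\omega,\{U_i,y_i\}_{i\le n})$. In particular, $F_n^+$ depends neither on $\zeta$ nor on the rule (3).

Now let $\Delta_1=\delta$, $\Delta_{i+1}=(I-\mu S_iG_+)\Delta_i$, and

$$W=\sigma^{-2}\sum_{i\le n}v_i^T(P_iZ_i-Q_iZ_iJ)\Delta_i.$$

Then $\delta^T\ell_n-W=\sigma^{-2}\sum_iv_i^Tu_i$, where $u_i=Z_i(\delta-\Delta_i)+Q_iZ_iG_+\Delta_i$. Given the regressors, $y_i$ is linear in the Gaussian noise. Its covariance with $\delta^T\ell_n-W$ is therefore obtained by substituting $u_j$ for every $v_j$ in $y_i$. By induction, this substitution gives $\eta_i=\Delta_i-\delta$ and $y_i=0$. Hence

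$$E\{\delta^T\ell_n\mid\mathcal T_n^+\}=E\{W\mid\mathcal T_n^+\}. \tag{23}$$

For small $\mu$, expanding fourth powers and using $\bar S\succ0$ gives

$$E_i\|\Delta_{i+1}\|_{G_+}^4\le(1-c\mu)\|\Delta_i\|_{G_+}^4,\qquad E_i\|\eta_{i+1}\|^4\le(1-c\mu)\|\eta_i\|^4+C\mu^2\|\eta_i\|^2+C\mu^4.$$

Thus $E\|\Delta_i\|^4\le Ce^{-c\mu i}$ and $E\|\eta_i\|^4\le C\mu^2$. The observable statistic $T=\mu\sum_i\Delta_i^TZ_i^Ty_i$ satisfies, after telescoping $\Delta_i^TJ\eta_i$,

$$\begin{aligned}T-\mu\sigma^2W={}&-\Delta_{n+1}^TJ\eta_{n+1}+\mu\sum_i\Delta_i^T(M_i-G_+S_iJ-JS_i)\eta_i\\&+\mu^2\sum_i\Delta_i^TG_+S_iJ(S_i\eta_i+Z_i^TQ_iv_i).\end{aligned}$$

If $\mu n\to\infty$, the first term is $o(\sqrt\mu)$. By (22), the second is a martingale, and it is $O(\mu)$. The third is $O(\mu)$ by the triangle inequality. So $W$ is within $o(\mu^{-1/2})$ of an observable quantity.

Lastly, (22) gives $G_+\bar SJ+J\bar SG_+=\bar M+J\bar SJ$, whence

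$$\mu\sigma^2EW^2=\mu\sum_iE\|\Delta_i\|_{\bar M+J\bar SJ}^2=\sum_i\left(E\|\Delta_i\|_J^2-E\|\Delta_{i+1}\|_J^2\right)+O(\mu).$$

This is bounded uniformly in $n$, and it tends to $\delta^TJ\delta$ as $\mu\to0$ and $\mu n\to\infty$. Combining these facts with (23) proves our last theorem.

**Theorem 4.** *Assume A1–A3, $\tau=0$, a deterministic $\xi_0$ and public regressors. If $L\le p$, then $F_n^+=nLR/\sigma^2$. If $L>p$, then $F_\infty^+$ is finite for small $\mu$, is the same for every $\zeta$ and every rule (3), and*

$$\lim_{\mu\to0}\mu\sigma^2F_\infty^+=\sqrt{\frac L{L-p}}\;G-I. \tag{24}$$

Since $F_\infty\preceq F_\infty^+$, (24) also bounds the small-step leakage with private regressors. For $L\gg p$, neither a large initial error nor false messages can raise it much above the value $G-I$ of Theorem 3.

## V. Illustrative application

For a scalar local parameter, $G=(1-\rho^2)^{-1/2}$, where $\rho$ is the multiple correlation coefficient between the local regressor and the shared ones. For the first-order autoregressive covariance used in [3], $\rho$ is the autoregressive coefficient. The table evaluates our formulas for the small-step information, in units of $1/(\mu\sigma^2)$. On this scale, the inverse variance of a steady-state LMS iterate is $2$.

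| $\rho$ | Bound (11) | Case (a) | Case (b) | Public regressors, $L=2p$ |
|---|---|---|---|---|
| 0 | 2 | 0 | 0 | 0.41 |
| 0.6 | 2.5 | 0.25 | 0.225 | 0.77 |
| 0.8 | 3.33 | 0.67 | 0.53 | 1.36 |
| 0.96 | 7.14 | 2.57 | 1.65 | 4.05 |

In case (a), the neighbors' estimate is more accurate than such an iterate exactly when $\rho^2>8/9$.

For a vector of local parameters, both limits in (21) have the kernel of $J=G-I$. This kernel is the largest $S$-invariant subspace of $\ker M$. Indeed, (4) reads $JSJ+JS+SJ=M$, so $Jx=0$ implies first $Mx=0$ and then $JSx=0$. Conversely, an $S$-invariant subspace of $\ker M$ reduces both $R$ and $S$, which agree on it, so $G=I$ there. Consequently, a single shared scalar exposes all $m$ local parameters at order $1/\mu$ whenever no eigenvector of $S$ is orthogonal to the vector $\Psi_{zx}$.

## VI. Conclusions and future work

For Gaussian data and private regressors, the unmodified D-NSPE algorithms reveal only a finite amount of Fisher information about a node's local parameters, however long they run and whatever the other nodes do. We have bounded this amount with an optimal universal constant, and computed its small-step limit for converged networks and for public regressors. The same matrix geometric mean governs all of these results. The protection is modest, since it only prevents estimation beyond an accuracy of order $\sigma\sqrt\mu$.

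Some questions remain open. We have shown that the factor 2 is approached only for $G=1$ and a growing number of shared parameters. The exact leakage with private regressors and a large initial error is not determined here. Our proofs also use Gaussian data with independent rows, and so do not cover delay-line regressors.
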